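# Truthful procurement with semi-bandit feedback and costs of widely different scales

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated procurement, in which a buyer hires a team of at most $m$ out of $d$ suppliers in each of $T$ rounds. Each supplier has a private unit cost in $[1,H]$. Workloads are chosen by an oblivious adversary and observed only for the hired suppliers. Regret bounds obtained by normalizing the losses grow polynomially with $H$, so one expensive supplier can make them vacuous. We give an exactly truthful, oracle-efficient mechanism whose regret against every team is $\widetilde O(m\sqrt{dT})$ times the unit cost *of that team*. The range $H$ enters only through $\log\log H$. For $m=1$ the bound is optimal up to logarithmic factors. The analysis builds on the truncated perturbations that Neu (2015) introduced to prove first-order bounds.

**Keywords:** online learning, semi-bandit feedback, procurement auctions, monotone allocation, follow the perturbed leader, multi-scale regret

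## 1 Introduction

Suppose that a firm ships goods every day along a route whose legs are operated by independent carriers. Each carrier knows her own hourly cost, and these costs may differ by many orders of magnitude. The hours needed on a leg change unpredictably, and the firm learns them only for the legs it uses. The firm would like to do nearly as well as the best fixed route, and to pay the carriers so that they quote their true costs. Its guarantee should also survive the arrival of a very expensive carrier whom the best route does not use.

This is a repeated version of the path auctions of Nisan and Ronen (2001). In general, there are $d$ suppliers and a set of feasible *teams* $\mathcal S\subseteq\{0,1\}^d$, with $1\le\|v\|_1\le m$ for all $v\in\mathcal S$. Every supplier belongs to some team. Supplier $i$ has a private unit cost $c_i\in[1,H]$, where $H\ge3$, and submits one bid in $[1,H]$ at the start. An adversary fixes workloads $\rho_1,\dots,\rho_T\in[0,1]^d$ in advance, with $T\ge2$. In round $t$, the mechanism hires a team $V_t\in\mathcal S$ and observes $\rho_{t,i}$ for its members, each of whom incurs the cost $c_i\rho_{t,i}$. Payments are made after round $T$. The total cost of a team $v$ and the regret against it are

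$$
L_T(v)=\sum_{t=1}^T\sum_{i=1}^d v_ic_i\rho_{t,i},
\qquad
R_T(v)=\sum_{t=1}^T\sum_{i=1}^d V_{t,i}c_i\rho_{t,i}-L_T(v).
$$

A mechanism is *ex-post truthful* if bidding $c_i$ maximizes supplier $i$'s expected payment minus cost, for all workload sequences and all bids of the others. The expectation is only over the mechanism's own randomness. It is *individually rational* if a truthful supplier is always paid at least her incurred cost. Truthfulness requires a *monotone* allocation: raising a bid must not increase the bidder's expected work (Myerson, 1981; Archer and Tardos, 2001).

Earlier work on truthful bandit learning mostly concerns pay-per-click auctions with one slot. Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009) proved lower bounds of order $T^{2/3}$ for deterministic mechanisms. The former also gave a randomized mechanism with regret $\widetilde O(d^{1/3}T^{2/3})$ for adversarial clicks. Babaioff, Kleinberg and Slivkins (2015) showed how to attach payments to any monotone allocation, and obtained $\widetilde O(\sqrt T)$ regret for stochastic clicks. The adversarial case, posed by Slivkins (2011), was recently settled with regret $O(\sqrt{dT\log(2d)})$ in arXiv:2612.32604. That paper leaves repeated procurement auctions open.

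Procurement brings a difficulty of its own: the largest losses belong to the suppliers whom the buyer least wants. Even granting a transfer of the last result to procurement, normalizing the losses to $[0,1]$ would give regret of order $H\sqrt{dT}$. This can far exceed the entire cost of the best team. First-order bounds (Allenberg et al., 2006; Neu, 2015; Lykouris et al., 2018; Zhang, 2026) come without incentive guarantees, and they too depend polynomially on the largest unit cost.

We remove this dependence. Our mechanism is ex-post truthful and individually rational, and it satisfies

$$
\mathbb E R_T(v)=O\Bigl((c^\top v)\,m\sqrt{dT}\,\log T\,\log(dT\log H)\Bigr)
\qquad\text{for all }v\in\mathcal S. \tag{1}
$$

It makes at most six calls per round to a linear optimization oracle for $\mathcal S$. If the cost-weighted average workload of the best team is bounded away from zero, then (1) is a $1+\widetilde O(m\sqrt{d/T})$ approximation of the optimal cost, even for $H=e^T$. For $m=1$ and equal costs, the $\Omega(\sqrt{dT})$ lower bound of Auer et al. (2002) shows that only logarithmic factors can be improved.

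Bounds that scale with the range of the comparator are called *multi-scale*. They are known under full information (Foster et al., 2017; Bubeck et al., 2019). Bubeck et al. also treat bandits with nonnegative rewards, and show that for bandits with payoffs of both signs, a dependence on the ratio between the ranges is unavoidable. We are not aware of an earlier bound of the form (1) for semi-bandits with nonnegative losses, even without incentives.

## 2 From the largest cost to the comparator's cost: Charging the estimates to the leader

This section describes the approach informally. Consider Follow the Perturbed Leader (FPL; Kalai and Vempala, 2005), with a nonnegative perturbation of size about $c_i\Lambda$ added to the estimated cost of supplier $i$. With importance-weighted workload estimates $\hat\rho_{t,i}$, the usual analysis bounds the regret against $v$ by roughly

$$
\Lambda\,c^\top v+\frac1\Lambda\sum_{i=1}^d c_i\sum_{t=1}^T\hat\rho_{t,i}. \tag{2}
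$$

The first term has the right scale. The second involves every supplier and can be of order $dHT/\Lambda$.

Neu (2015) met a sum of the same shape while proving first-order bounds. Building on Allenberg et al. (2006), he used perturbations of bounded support. A component can then be selected only while its estimated loss is close to that of the leader, so each summand can be charged to the comparator. Our starting point is that this charge does not depend on the scale of the component. It turns (2) into about $(\Lambda+dT/\Lambda)\,c^\top v$.

The obstacle is monotonicity. Neu's estimates ignore the losses that a component suffers while it is far behind. A higher bid changes which losses are ignored, and this could favor the bidder later. We therefore keep the estimates unbiased for as long as they can influence a decision. To do so, we mix truncated FPL rules at several *levels* of optimism, and apply Neu's argument to each level separately. The resulting exploration resembles that of log-barrier methods (Foster et al., 2016), except that it stops completely for hopeless suppliers.

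We also make the estimates Lipschitz in the bids for each fixed random seed. The difference between two runs with different bids is then a martingale of small variance. With high probability, this indirect effect of a bid is smaller than its direct effect. A rarely used lottery absorbs the failure probability.

## 3 The algorithm: FPL with truncated perturbations and trial hires

In this section $c\in(0,\infty)^d$ is an arbitrary known vector. We write

$$
\langle v,y\rangle_c=\sum_i c_iv_iy_i,\qquad \mu=\min_{v\in\mathcal S}c^\top v,
$$

and call a team attaining $\mu$ *cheapest*. Given $\Gamma\ge\log(3dT)$, set

$$
A=10^7m^2d\,\Gamma^2,\quad K=\Bigl\lfloor\tfrac12\log_2\tfrac TA\Bigr\rfloor,\quad \varepsilon=2^{-K},\quad \Lambda=A2^K,\quad X=4(K+1)\Lambda .
$$

We have not optimized the constants. If $T<1024A$, the learner always hires a cheapest team, breaking ties in a fixed order. This rule is monotone and has regret at most $32\sqrt{AT}\,c^\top v$. In the analysis we therefore assume $T\ge1024A$, which gives

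$$
K\ge5,\qquad X\le T,\qquad \Lambda\le\sqrt{AT},\qquad \varepsilon T\le2\sqrt{AT}.
$$

The learner maintains estimated cumulative workloads $x_t\in\mathbb R^d$, starting from $x_{0,i}=X$. Once, at the start, it draws independent $Z_1,\dots,Z_d$ with density $e^{-z}/(1-e^{-B})$ on $[0,B]$, where $B=\log(d+1)$. The perturbations are $\zeta_i=\Lambda Z_i/B\in[0,\Lambda]$.

For $k=1,\dots,K$, define

$$
\beta_k=2^{k-K-2},\qquad r_k(x)=k\Lambda+\beta_kx,\qquad w_k(x)=\Lambda+\beta_kx/2 .
$$

These functions act coordinatewise on vectors. Note that $\beta_k\le1/4$, and that $r_k-r_{k-1}=w_k$ for $k\ge2$.

**Candidates.** A state $x$, a level $k\in\{1,\dots,K+1\}$ and a supplier $j$ determine a list of candidates. Each candidate is a team $v$ with a weight vector $y$, and its *score* is $\langle v,y\rangle_c$. With $\bar k=\min\{k,K\}$, the list is as follows.

| Type | Levels | Teams | Weights $y_i$ |
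|---|---|---|---|
| trial | all | those containing $j$ | $x_i-r_{\bar k}(x_i)-\zeta_i$ |
| ordinary | $k\le K$ | all | $x_i+r_k(x_i)+\Lambda-\zeta_i$ |
| reserve | $k=K+1$ | all | $9T$ |

The *winner* is the candidate of smallest score. Ties favor trial candidates and then follow a fixed order of teams. For $x_i\ge X$ and $k\le K$,

$$
r_k(x_i)+\Lambda\le X/4+x_i/4\le x_i/2. \tag{3}
$$

Hence all trial and ordinary weights lie in $[x_i/2,3x_i/2]$. They are also increasing in $x_i$.

**Estimates.** For $1\le k\le K$, define

$$
G_{j,k}(x)=\min_{u\in\mathcal S}\langle u,x+r_k(x)\rangle_c-\min_{v\in\mathcal S:\,v_j=1}\langle v,x-r_k(x)\rangle_c,
\qquad
\chi_{j,k}(x)=\operatorname{clip}\frac{G_{j,k}(x)}{c_jw_k(x_j)},
$$

where $\operatorname{clip}$ is the projection onto $[0,1]$. Set $\chi_{j,0}=0$ and $\chi_{j,K+1}=1$. Finally, let $p_k=2^{-\bar k}$, which is a probability distribution on $\{1,\dots,K+1\}$.

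> **Algorithm 1: FPL-Trial**
>
> Draw $\zeta$ and set $x_{0,i}=X$ for all $i$. For $t=1,\dots,T$:
>
> 1. Independently draw a level $k_t\sim p$ and a uniformly random supplier $J_t$.
> 2. Hire the team $V_t$ of the winner for $(x_{t-1},k_t,J_t)$.
> 3. For $j=J_t$, compute
> $$\hat\rho_{t,j}=V_{t,j}\,\rho_{t,j}\,\frac d{p_{k_t}}\bigl(\chi_{j,k_t}(x_{t-1})-\chi_{j,k_t-1}(x_{t-1})\bigr).$$
> Set $\hat\rho_{t,j}=0$ for all other $j$.
> 4. Set $x_t=x_{t-1}+\hat\rho_t$.

Minimizing over the teams that contain $j$ takes one oracle call, with a sufficiently negative weight on $j$. Thus step 2 needs two calls and step 3 at most four.

### 3.1 Some properties of FPL-Trial

We analyze an *auxiliary learner* that omits the factor $V_{t,j}$ in step 3, and so may use unobserved workloads. Its estimates do not depend on $\zeta$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $(k_s,J_s)_{s\le t}$.

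**Lemma 1.** *Statements (a)–(c) hold for both learners.*

*(a) $\chi_{j,k}$ is nondecreasing in $k$. If $G_{j,k}\ge0$ for some $k\le K$, then $\chi_{j,k+1}=1$.*

*(b) If $k_t\le K$ and $\chi_{J_t,k_t}(x_{t-1})>0$, then $J_t$ is hired.*

*(c) $0\le\hat\rho_{t,j}\le d2^K\le X$ and $c^\top V_t\le6T\mu$.*

*(d) For the auxiliary learner, $\mathbb E[\hat\rho_{t,j}\mid\mathcal F_{t-1}]=\rho_{t,j}$.*

*Proof.* For $k<K$, passing from $k$ to $k+1$ increases the first minimum in $G_{j,k}$ and decreases the second by at least $c_jw_{k+1}(x_j)$. Thus $G_{j,k}\ge0$ implies $\chi_{j,k+1}=1$. For $k=K$ this holds by definition. Since $\chi_{j,k}>0$ implies $G_{j,k}>0$, part (a) follows.

For (b), the best trial score is at most the second minimum in $G_{J_t,k_t}$, and every ordinary score is at least the first. So a trial candidate wins.

The bounds on $\hat\rho_{t,j}$ follow from (a). They give $X\le x_{t,i}\le2TX$, so every weight lies in $[X/2,3TX]$. Comparing the winner with a cheapest team proves the rest of (c).

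For (d), the conditional expectation equals $\rho_{t,j}\sum_{k=1}^{K+1}(\chi_{j,k}-\chi_{j,k-1})=\rho_{t,j}$. ∎

Let $D_{t,j}=X+\sum_{s\le t}\rho_{s,j}$, which is at most $2T$. Let $\mathcal E$ be the event that the auxiliary estimates satisfy $D_{t,j}/2\le x_{t,j}\le3D_{t,j}/2$ for all $t$ and $j$. Lemma 11 in the Appendix shows that

$$
\mathbb P[\mathcal E^c]\le2dTe^{-5\Gamma}. \tag{4}
$$

**Lemma 2.** *Run both learners with the same random draws. On $\mathcal E$, they hire the same team in every round.*

*Proof.* Call a team $v$ *retired* in state $x$ if $\langle v,x-r_K(x)-\zeta\rangle_c>9T\mu$. Estimates never decrease, so retirement is permanent. We prove the following invariant: for every team, either the two learners have identical estimates on its members, or it is retired for both. This holds initially. Suppose that it holds before round $t$.

On $\mathcal E$, the auxiliary estimates are at most $3T$. A cheapest team $v^0$ is therefore not retired, and its estimates agree in the two runs. By (3), its ordinary scores and the sums $\langle v^0,x+r_k(x)\rangle_c$ are at most $9T\mu/2$.

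A retired team has $\langle v,x\rangle_c>9T\mu$. By (3), its trial scores, its ordinary scores and the sums $\langle v,x\pm r_k(x)\rangle_c$ all exceed $9T\mu/2$. It cannot win at a level $k\le K$, and it has no influence on $\max\{G_{j,k},0\}$. At level $K+1$, its trial candidate loses to the reserve candidate $v^0$. Reserve scores do not depend on the estimates.

The two learners therefore select the same winner. They also have the same $\chi_{j,k}$: if $G_{j,k}>0$, then $j$ belongs to a team that is not retired, so the denominators agree too.

Their updates can thus differ only if $J_t$ is not hired and the auxiliary increment is positive. By Lemma 1(b), this requires $k_t=K+1$ and a reserve winner. Every team containing $J_t$ is then retired for both learners, so the invariant is preserved. ∎

The last property is our version of Neu's Lemma 2. Fix a level $k$ and a supplier $j_0$, and consider the auxiliary estimates. Let $\Pi(x,\zeta)$ be the winning score for $(x,k,j_0)$, and put $\bar\Pi=\sup_\zeta\Pi(x_T,\zeta)$. Let $q_{t,j}$ be the probability, over $\zeta$ alone, that the winner for $(x_{t-1},k,j_0)$ is a non-reserve candidate containing $j$. This quantity is $\mathcal F_{t-1}$-measurable.

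**Lemma 3.** *If $q_{t,j}>0$, then $\hat\rho_{t,j}\le4d\,2^{\bar k}$. Moreover, for every $j$,*

$$
\sum_{t:\,q_{t,j}>0}c_j\hat\rho_{t,j}\le2\bar\Pi .
$$

*Proof.* For $k\ge K$, the first claim follows from Lemma 1(c). Let $k<K$, and suppose that the winner contains $j$ for some $\zeta$. Since $r_{k+1}\ge r_k+\Lambda$, its score is at least the second minimum in $G_{j,k+1}$ and at most the first. So $G_{j,k+1}\ge0$, and $\chi_{j,l}=1$ for all $l\ge k+2$. The estimate can be nonzero only if $k_t\le k+2$, which gives the claim.

For the second claim, let $\tau$ be the last round with $q_{\tau,j}>0$; if there is none, the sum is empty. For some $\zeta$, the winner in that round gives $j$ a weight of at least $x_{\tau-1,j}/2$. All weights are positive and $\Pi$ is nondecreasing in $x$, so $c_jx_{\tau-1,j}\le2\bar\Pi$. The sum is at most

$$
c_j(x_{\tau-1,j}-X+\hat\rho_{\tau,j})\le c_jx_{\tau-1,j}\le 2\bar\Pi. \qquad ∎
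$$

## 4 Regret bounds and truthfulness

Our results rest on two theorems about FPL-Trial, both proved in Section 5. Neither restricts the range of the costs.

**Theorem 4.** *For every $c\in(0,\infty)^d$, every workload sequence and every $v\in\mathcal S$, FPL-Trial satisfies*

$$
\mathbb ER_T(v)\le3K\varepsilon L_T(v)+2X\,c^\top v+(25\varepsilon T+1)\mu\le(14K+59)\sqrt{AT}\;c^\top v .
$$

**Theorem 5.** *Let $c'=c+\delta e_i$ with $\delta>0$. Run FPL-Trial on $c$ and on $c'$ with the same workloads and random draws, and let $V_t$ and $V_t'$ be the hired teams. With probability at least $1-6dTe^{-5\Gamma}$, we have $V'_{t,i}\le V_{t,i}$ for all $t$.*

We first make monotonicity exact. Restrict the costs to the grid

$$
a_n=(1+1/T)^n,\qquad n=0,\dots,N,\qquad N=\Bigl\lceil\frac{\log H}{\log(1+1/T)}\Bigr\rceil,
$$

and take $\Gamma=\log(3dTN)=O(\log(dT\log H))$.

Consider the following *lottery*. Draw a supplier $I$ and an index $n_0\in\{0,\dots,N-1\}$ uniformly and independently. If $c_I\le a_{n_0}$, choose the team minimizing $(7T)^{-v_I}c^\top v$. Otherwise, choose the team minimizing $(7T)^{v_I}c^\top v$. Break ties in a fixed order and hire this team in all rounds.

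Our allocation rule runs the lottery with probability $1/(7T^2)$, and FPL-Trial otherwise. Repairing approximate incentives by mixing in a rule with strict incentives is an idea used by Nissim, Smorodinsky and Tennenholtz (2012).

**Corollary 6.** *For costs on the grid, under this allocation rule, $\mathbb P[V_{t,i}=1]$ is nonincreasing in $c_i$ for all $t$ and $i$. Furthermore, $\mathbb ER_T(v)\le(14K+60)\sqrt{AT}\,c^\top v$ for all $v$.*

*Proof.* The lottery's team has unit cost at most $7T\mu$. It therefore adds at most $\mu$ to the expected cost, which proves the regret bound.

Let $c'$ be obtained by raising $c_i$ from $a_n$ to $a_{n+1}$. For every draw $(I,n_0)$, this strictly increases the lottery's objective on teams containing $i$ and leaves it unchanged on the others. So the lottery never starts hiring $i$ as a result.

Let $\mu_i(c)$ be the smallest unit cost of a team containing $i$. Let $\mu_{-i}$ be the smallest unit cost of a team avoiding $i$, or $\infty$ if there is none. By Lemma 1(c), if $\mu_i(c')>6T\mu_{-i}$, then FPL-Trial never hires $i$ under $c'$. Likewise, if $\mu_{-i}>6T\mu_i(c)$, it always hires $i$ under $c$. In both cases the claim follows.

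In the remaining case,

$$
\mu_i(c)\le\mu_i(c')\le6T\mu_{-i}\qquad\text{and}\qquad\mu_{-i}\le6T\mu_i(c)\le6T\mu_i(c').
$$

On the draw $(I,n_0)=(i,n)$, the lottery then hires $i$ under $c$ but not under $c'$. Together with Theorem 5, this shows that the hiring probability decreases by at least

$$
\frac1{7dT^2N}-\frac{6dT}{(3dTN)^5}\ge0. \qquad ∎
$$

It remains to define payments. These must reflect the work that a supplier would have done at other bids, which the buyer does not observe. We use a discrete form of the bid resampling of Babaioff, Kleinberg and Slivkins (2015).

Round the bid of supplier $i$ up to the nearest grid point $a_{n_i}$. Draw independent nonnegative integers $U_i$ with

$$
\mathbb P[U_i\ge g]=\tfrac1T(1+1/T)^{-2(g-1)}\qquad(g\ge1),
$$

and set $l_i=\min\{n_i+U_i,N\}$. Write $\pi(l\mid n)$ for the probability that $l_i=l$ given $n_i=n$. It is positive whenever $n\le l\le N$. The mechanism runs the allocation rule on the costs $\tilde c_i=a_{l_i}$, and pays supplier $i$

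$$
\Bigl(a_{n_i}+\sum_{s=n_i+1}^{l_i}(a_s-a_{s-1})\frac{\pi(l_i\mid s)}{\pi(l_i\mid n_i)}\Bigr)\sum_{t=1}^TV_{t,i}\rho_{t,i}. \tag{5}
$$

When $T<1024A$, the same construction is applied to the cheapest-team rule.

**Theorem 7.** *This mechanism is ex-post truthful and individually rational. Under truthful bidding, it satisfies (1) for every $c\in[1,H]^d$ and every workload sequence.*

*Proof.* The rate in (5) is at least the bid, which gives individual rationality.

Fix the workloads and the other bids. Let $W(l)$ be the expected total work of supplier $i$ given $l_i=l$. It is nonincreasing by Corollary 6, and hence so is $\bar W(n)=\mathbb E\,W(\min\{n+U_i,N\})$. Taking expectations in (5), the expected payment for a bid with index $n$ is

$$
P(n)=a_n\bar W(n)+\sum_{s=n+1}^N(a_s-a_{s-1})\bar W(s).
$$

The expected utility $u(n)=P(n)-c_i\bar W(n)$ therefore satisfies

$$
u(n)-u(n+1)=(a_n-c_i)\bigl(\bar W(n)-\bar W(n+1)\bigr).
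$$

This is nonpositive when $a_n<c_i$ and nonnegative when $a_n\ge c_i$. So $u$ is maximized at the first index with $a_n\ge c_i$, which is the index of the truthful bid.

For the regret, summing the tail of $U_i$ gives $\mathbb E(1+1/T)^{U_i}=1+(T+1)/T^2$. Including the rounding, we obtain $\tilde c_i\ge c_i$ and $\mathbb E\tilde c_i\le(1+4/T)c_i$. The true cost of the hired teams is at most their cost under $\tilde c$. Apply Corollary 6 conditionally on $\tilde c$, and note that its bound on the total cost is linear in $\tilde c$. The expected true cost is thus at most

$$
(1+4/T)\bigl(L_T(v)+O(\sqrt{AT}\log T)\,c^\top v\bigr).
$$

Since $L_T(v)\le T\,c^\top v$, this proves (1). The same argument applies to the cheapest-team rule. ∎

## 5 The proofs of Theorems 4 and 5

Throughout this section, the estimates are those of the auxiliary learner. We begin with the cost at a single level. Fix $(k,j_0)$ as in Lemma 3, and let $\beta=\beta_{\bar k}$.

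**Lemma 8.** *For every realization of the estimates,*

$$
\sum_{t=1}^T\sum_{j=1}^dq_{t,j}c_j\hat\rho_{t,j}\le\frac{1+2\beta}{(1-\beta)^2}\,\bar\Pi .
$$

*Proof.* For $z\in[0,B]$ we have $\mathbb P[Z_j\ge z]+1/d=(1+1/d)e^{-z}$. The left-hand side is constant on either side of this interval. Hence, for all $z$ and all $u\ge0$,

$$
\mathbb P[Z_j\ge z+u]+1/d\ge e^{-u}\bigl(\mathbb P[Z_j\ge z]+1/d\bigr). \tag{6}
$$

In round $t$, only coordinate $j=J_t$ changes, by $\alpha=\hat\rho_{t,j}$. Suppose that $q_{t,j}>0$. Lemma 3 gives $B\alpha/\Lambda\le16dB\beta/A\le\beta$.

In state $x_{t-1}$, let $s_1$ be the smallest score of a non-reserve candidate containing $j$. Let $s_0$ be the smallest score of any other candidate, or $\infty$ if there is none. Put $\theta=(s_0-s_1)/c_j$. Then $\theta-\zeta_j$ does not depend on $Z_j$, and $q_{t,j}\le\mathbb P_\zeta[\theta\ge0]$. Applying (6) conditionally on the other perturbations gives

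$$
\mathbb P_\zeta[\theta\ge\alpha]\ge(1-\beta)q_{t,j}-\beta/d .
$$

The update raises $s_1$ by at least $(1-\beta)c_j\alpha$ and leaves $s_0$ unchanged. When $\theta\ge\alpha$, it therefore raises $\Pi$ by at least $(1-\beta)c_j\alpha$. Since $\Pi$ never decreases,

$$
(1-\beta)^2q_{t,j}c_j\alpha\le\mathbb E_\zeta\bigl[\Pi(x_t,\zeta)-\Pi(x_{t-1},\zeta)\bigr]+\frac\beta d\,c_j\alpha\,\mathbf 1\{q_{t,j}>0\}.
$$

This also holds when $q_{t,j}=0$. Now sum over $t$. The first terms on the right telescope to at most $\bar\Pi$, and by Lemma 3 the second terms sum to at most $2\beta\bar\Pi$. ∎

*Proof of Theorem 4.* The pair $(k_t,J_t)$, the perturbation $\zeta$ and the state $x_{t-1}$ are independent. By Lemma 1(d), $\mathbb E[q_{t,j}\rho_{t,j}]=\mathbb E[q_{t,j}\hat\rho_{t,j}]$. The auxiliary learner's expected cost from non-reserve winners is therefore the expected left-hand side of Lemma 8, averaged over $(k,j_0)$ with weights $p_k/d$.

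For $k\le K$, the ordinary candidate with team $v$ shows that

$$
\bar\Pi\le(1+\beta_k)\langle v,x_T\rangle_c+\tfrac X4\,c^\top v.
$$

We also have $\mathbb E\langle v,x_T\rangle_c=L_T(v)+Xc^\top v$, and $(1+2\beta)(1+\beta)/(1-\beta)^2\le1+10\beta$ for $\beta\in[0,1/4]$. Since $\sum_{k\le K}p_k\beta_k=K\varepsilon/4$ and $K\varepsilon\le5/32$, these levels contribute at most

$$
\bigl(1+\tfrac52K\varepsilon\bigr)\bigl(L_T(v)+\tfrac54Xc^\top v\bigr)\le(1+3K\varepsilon)L_T(v)+2Xc^\top v.
$$

At level $K+1$ we have $\bar\Pi\le9T\mu$ and $\beta=1/4$. Trial winners at this level thus contribute at most $24\varepsilon T\mu$. A reserve winner is a cheapest team, so reserve winners contribute at most $\varepsilon T\mu$.

Finally, by Lemma 2, Lemma 1(c) and (4), the expected cost of FPL-Trial exceeds that of the auxiliary learner by at most $6T^2\mu\cdot2dTe^{-5\Gamma}\le\mu$. This proves the first inequality. The second follows from $L_T(v)\le Tc^\top v$, $\mu\le c^\top v$, $\varepsilon T\le2\sqrt{AT}$ and $X\le4(K+1)\sqrt{AT}$. ∎

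We turn to Theorem 5. Run the auxiliary learner on $c$ and on $c'=c+\delta e_i$ with the same draws, and mark the second run with primes. Call time $t$ *aligned* if, for every $j$,

$$
x_{t,j},\,x'_{t,j}\in\bigl[\tfrac12D_{t,j},\tfrac32D_{t,j}\bigr]
\qquad\text{and}\qquad
c'_j\,|x'_{t,j}-x_{t,j}|\le\frac{\delta D_{t,i}}{12m}.
$$

**Lemma 9.** *If time $t-1$ is aligned, then $V'_{t,i}\le V_{t,i}$ for the auxiliary runs. Moreover, for all $j$ and $1\le k\le K$,*

$$
c'_j\,\bigl|\chi'_{j,k}(x'_{t-1})-\chi_{j,k}(x_{t-1})\bigr|\le\frac{4\delta D_{t-1,i}}{w_k(x'_{t-1,j})}.
$$

*Proof.* Drop the time index and write $D=D_{t-1,i}$. Let $f$ be a trial weight map, an ordinary weight map, or one of the maps $x\mapsto x\pm r_k(x)$. Each coordinate of $f$ has slope in $[0,5/4]$, and $f_i(x_i)\in[D/4,9D/4]$ by (3). For every team $v$,

$$
\langle v,f(x')\rangle_{c'}-\langle v,f(x)\rangle_c=\delta v_if_i(x_i)+\sum_jv_jc'_j\bigl(f_j(x'_j)-f_j(x_j)\bigr). \tag{7}
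$$

The last sum has absolute value at most $\frac5{48}\delta D$.

A candidate containing $i$ thus gains at least $\frac7{48}\delta D$ in score, while a candidate avoiding $i$ gains at most $\frac5{48}\delta D$. This is also true of reserve candidates, whose gain is $9T\delta v_i$. If the winner in the first run avoids $i$, it strictly beats every candidate containing $i$ in the second run. This proves the first claim.

By (7), each minimum in $G_{j,k}$ changes by an amount between $-\frac5{48}\delta D$ and $(\frac94+\frac5{48})\delta D$. Hence $|G'_{j,k}-G_{j,k}|\le3\delta D$. Since $w_k(x_i)\le x_i/2$ and $w_k$ has slope at most $1/4$,

$$
|c'_jw_k(x'_j)-c_jw_k(x_j)|\le\tfrac34\delta D+\tfrac1{48}\delta D\le\delta D.
$$

The second claim now follows from the inequality

$$
\Bigl|\operatorname{clip}\frac{a'}{b'}-\operatorname{clip}\frac ab\Bigr|\le\frac{|a'-a|+|b'-b|}{b'}\qquad(b,b'>0).
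$$

To check it, first change the numerator with the denominator held at $b'$. Changing the denominator then alters the clipped value by at most $|b'-b|/\max\{b,b'\}$. ∎

The next lemma shows that the two runs are unlikely to drift apart. Define

$$
M_{t,j}=\sum_{s=1}^tc'_j(\hat\rho'_{s,j}-\hat\rho_{s,j})\,\mathbf 1\{s-1\text{ is aligned}\}.
$$

**Lemma 10.** *For every $t$ and $j$, $\ \mathbb P\bigl[|M_{t,j}|>\delta D_{t,i}/(12m)\bigr]\le2e^{-5\Gamma}$.*

*Proof.* Both estimates are unbiased given $\mathcal F_{s-1}$, so $M_{\cdot,j}$ is a martingale. Write $D=D_{t,i}$, which is deterministic. Consider $s\le t$ such that $s-1$ is aligned, and let $\Delta_k=c'_j|\chi'_{j,k}-\chi_{j,k}|$ at that time. Then $\Delta_0=\Delta_{K+1}=0$, and Lemma 9 gives $\Delta_k\le4\delta D/w_k(x'_{s-1,j})$ for the other $k$.

Since $w_k\ge\Lambda$, the increment in round $s$ is at most $d2^K\cdot8\delta D/\Lambda=8d\delta D/A$ in absolute value. Its conditional variance is at most

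$$
d\rho_{s,j}\sum_{k=1}^{K+1}\frac{(\Delta_k+\Delta_{k-1})^2}{p_k}
\le6d\rho_{s,j}\sum_{k=1}^K2^k\Delta_k^2
\le96\,d\rho_{s,j}\,\delta^2D^2\sum_{k=1}^K\frac{2^k}{w_k(x'_{s-1,j})^2}.
$$

With $\gamma=\varepsilon x'_{s-1,j}/8$, we have $w_k(x'_{s-1,j})=\Lambda+2^k\gamma$. Therefore

$$
\sum_{k=1}^K\frac{2^k}{(\Lambda+2^k\gamma)^2}\le2\int_0^\infty\frac{dr}{(\Lambda+r\gamma)^2}=\frac{16}{Ax'_{s-1,j}}\le\frac{32}{AD_{s-1,j}}.
$$

Using $z\le2\log(1+z)$ on $[0,1]$, we get

$$
\sum_{s=1}^T\frac{\rho_{s,j}}{D_{s-1,j}}\le2\log\frac{D_{T,j}}X\le2\Gamma.
$$

The conditional variances thus sum to at most $6144\,d\,\Gamma\delta^2D^2/A$. Inequality (8) of the Appendix bounds the probability in the lemma by

$$
2\exp\Bigl(-\frac{A}{144m^2d\,(12288\,\Gamma+1)}\Bigr)\le2e^{-5\Gamma}. \qquad ∎
$$

*Proof of Theorem 5.* Let $\mathcal E'$ be the event $\mathcal E$ for the second run. By (4), Lemma 10 and a union bound, with probability at least $1-6dTe^{-5\Gamma}$ both $\mathcal E$ and $\mathcal E'$ hold, and $|M_{t,j}|\le\delta D_{t,i}/(12m)$ for all $t$ and $j$. We work on this event.

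Time $0$ is aligned. If all times before $t$ are aligned, then $M_{t,j}=c'_j(x'_{t,j}-x_{t,j})$, so $t$ is aligned too. Lemma 9 gives $V'_{t,i}\le V_{t,i}$ in every round for the auxiliary runs. By Lemma 2, the two runs of FPL-Trial hire the same teams as their auxiliary counterparts. ∎

## 6 Discussion

We close with a limit on possible improvements and some remaining questions.

**Can the bound be made first-order at every scale?** One might hope for regret $\widetilde O\bigl(\sqrt{(c^\top v)L_T(v)}+c^\top v\bigr)$ against every $v$. This is impossible even for two suppliers and without incentives.

Take $m=1$ and $c=(1,\sqrt T)$. Suppose that a learner's expected regret against supplier 1 is always at most $\kappa\sqrt T$, where $1\le\kappa\le T^{1/4}/32$, and put $\eta=1/(256\kappa)$. Give supplier 1 the constant workload $1/2$. Give supplier 2 independent Bernoulli workloads with mean $(1/2\pm\eta)/\sqrt T$, and let $n$ be the number of times she is hired.

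The assumption gives $\eta\,\mathbb E_+n\le\kappa\sqrt T$, so $\mathbb E_+n\le T/4$. The relative entropy between the observations under $+$ and under $-$ is at most $32\eta^2\,\mathbb E_+n/\sqrt T\le1/8$. Pinsker's inequality yields $\mathbb E_-n\le T/2$. Under $-$, the expected regret against supplier 2 is then at least $T/(512\kappa)$, although her expected total cost is at most $T/2$. The hoped-for bound would give a polylogarithmic $\kappa$ and regret $\widetilde O(T^{3/4})$ against her, a contradiction for large $T$.

**Where does $H$ enter?** Theorems 4 and 5 hold for arbitrary positive costs. The range appears only because the lottery must outweigh the failure probability at each of the $N$ grid steps. We do not know whether the resulting $\log\log H$ term can be removed, or whether the factor $m$ in (1) can be reduced.

**Payments.** As with other mechanisms based on bid resampling, truthfulness holds in expectation over the mechanism's randomness, and the payments (5) can have large variance. Our guarantee concerns the suppliers' total cost. Determining the smallest expected payment compatible with (1) is left open.

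## Appendix A: Concentration of the estimates

We use the following form of Freedman's (1975) inequality. Let $(M_s)$ be a martingale with $M_0=0$ and increments bounded by $b$ in absolute value. Suppose that its conditional variances up to time $t$ sum to at most $\sigma^2$ almost surely. Then, for $\lambda>0$,

$$
\mathbb P\bigl[|M_t|\ge\lambda\bigr]\le2\exp\Bigl(-\frac{\lambda^2}{2\sigma^2+2b\lambda/3}\Bigr). \tag{8}
$$

**Lemma 11.** *Inequality (4) holds.*

*Proof.* By Lemma 1, $x_{t,j}-D_{t,j}$ is a martingale with increments bounded by $b=d2^K$. Its conditional variance in round $s$ is at most $b\rho_{s,j}$, so these variances sum to at most $bD_{t,j}$. Apply (8) with $\lambda=D_{t,j}/2$. Since $D_{t,j}\ge X\ge24A2^K$,

$$
\mathbb P\bigl[|x_{t,j}-D_{t,j}|\ge D_{t,j}/2\bigr]\le2\exp\Bigl(-\frac{3D_{t,j}}{28b}\Bigr)\le2e^{-A/d}\le2e^{-5\Gamma}.
$$

A union bound over $t$ and $j$ completes the proof. ∎
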